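# The effective sample size of worst-case PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case PCA protects against differences between domains by optimizing explained variance, reconstruction error, or regret in the least favorable domain. We ask how much of the data these estimators use when the domains share their principal subspace. In a Gaussian spiked model, we show that they behave like PCA with explicit, data-dependent domain weights, and we obtain their risk including its leading constant. Although all objectives have the same population solution, their estimators differ sharply. Consider $E$ identical domains with $m$ observations each in dimension $p\ll Em$. Then minPCA uses a single domain if $p\ll\sqrt{m/\log E}$, and it is as efficient as pooling if and only if $p\gg E\sqrt m$. In between, its risk depends on $p$ and $E$ only logarithmically. In contrast, maxRCS is asymptotically orthogonal to the signal once $p\gg m\log E$, even where minPCA is fully efficient. For $p\ll m/\log^2E$, regret makes the best use of equally sized domains, but with unequal sizes it can discard the largest ones. Finally, we give an explicit tolerance that removes the cost of minPCA for identical Gaussian domains with any covariance.

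## 1 Introduction

Data from several sites or periods are often summarized by one low-dimensional subspace. Since pooled PCA (poolPCA) may serve some of these domains poorly, Fries et al. (2026) study worst-case PCA (wcPCA). Their framework comprises minPCA, maxRCS and maxRegret, which use explained variance, reconstruction error and regret, respectively, together with a normalized version of each. They determine when the population solutions agree, prove optimality over the convex hull of the source covariances, and show consistency in fixed dimension.

An analyst rarely knows in advance whether the domains disagree about the principal subspace. This work asks what wcPCA costs if they do not. All six objectives then target the same subspace, but an empirical maximum still singles out the domains that look worst by chance. The answer also matters for diagnostics, because a discrepancy between wcPCA and poolPCA indicates heterogeneity only if it exceeds the discrepancy among identical domains.

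To illustrate the answer, take $E$ domains with $m$ observations each from $\mathcal N(0,\theta vv^\top+I_p)$, where $\|v\|=1$. We prove that the variance lost by rank-one empirical minPCA, relative to $v$, is asymptotically

$$
\begin{cases}
(1+1/\theta)\,p/m, & p\ll\sqrt{m/\log E},\\[2pt]
(1+\theta)\big/\sqrt{m\log(E\sqrt m/p)}, & \sqrt{m/\log E}\ll p\ll E\sqrt m,\\[2pt]
(1+1/\theta)\,p/(Em), & E\sqrt m\ll p\ll Em.
\end{cases}
$$

The first line is the risk of PCA on one domain, and the last is that of poolPCA. Thus minPCA uses more of its data as the dimension grows. The reason is overfitting: a subspace fitted to the worst domain looks so good there that another domain becomes the worst. The other objectives have different thresholds.

### 1.1 Related work

**Estimation for worst-case PCA.** The objectives originate in fair PCA (Samadi et al., 2018; Tantipongpipat et al., 2019). Beyond the consistency results of Fries et al. (2026), Wang et al. (2025) give statistical and optimization error bounds for minPCA and its convex relaxation, as well as population conditions for recovering a shared subspace. Closest to our work, Xu et al. (2026) bound the subspace error of regret-penalized PCA by the covariance estimation error, allowing $p$ and $E$ to grow. They also characterize solutions, under an eigengap condition, as PCA on a reweighted covariance (see also Matakos et al., 2025).

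These statistical results are upper bounds. In our model, a first-order bound in terms of the domain-wise covariance errors gives a risk of order $p/m$ for every objective and says nothing when $p\gg m$. We identify the weights, obtain the exact risk, and cover $p\gg m$.

**Spiked covariance models.** The single-domain theory is classical (Johnstone, 2001; Baik and Silverstein, 2006; Paul, 2007). Hong et al. (2023) find optimal deterministic weights under heterogeneous noise. Our weights are instead chosen by an adversary who sees the sample.

**Group DRO and regret.** Sagawa et al. (2020) observe that group-wise generalization gaps affect group distributionally robust optimization (Group DRO). Mo et al. (2024) study the insensitivity of minimax regret to heterogeneous noise in supervised learning. The quadratic term in Definition 1 below is an optimism term in the sense of Efron (2004). To our knowledge, the resulting transitions have not been described before.

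### 1.2 Contributions and outline

Section 2 reduces the risk of all six nonconvex estimators to a quadratic program over domain weights. Section 3 derives the exact risks and transitions, proves the breakdown of maxRCS, and treats unequal domains. Section 4 gives a finite-sample result for arbitrary covariances and a remedy based on it. The results concern global optimizers, and we report no experiments. Proofs are collected in Appendix A.

### 1.3 Notation

We write $\mathcal O_{p\times k}$ for the $p\times k$ matrices with orthonormal columns, $d(V,V'):=\|VV^\top-V'V'^\top\|_F$, and $\mathcal W$ for the probability simplex in $\mathbb R^E$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $a\ll b$ if $a/b\to0$, and $a\sim b$ if $a/b\to1$, in probability where applicable; $a\asymp b$ means equal order. Constants $C$ depend only on the fixed quantities of Setting 1.

## 2 Worst-case PCA as implicit weighting

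### 2.1 Setting and motivation

We use the heterogeneous-noise model of Fries et al. (2026, Section 2.2.6) with a common signal.

**Setting 1 (Shared signal).** Fix $k$ and $\Lambda=\operatorname{diag}(\theta_1,\dots,\theta_k)$ with $\theta_1\ge\dots\ge\theta_k>0$. Let $V_0\in\mathcal O_{p\times k}$ and $E\ge2$. The matrices $X_e\in\mathbb R^{n_e\times p}$, $e\in[E]$, are independent, with i.i.d. rows from $\mathcal N(0,\Sigma_e)$, where
$$\Sigma_e=V_0\Lambda V_0^\top+\sigma_e^2I_p.$$
The $\sigma_e$ lie in a fixed compact subset of $(0,\infty)$. Put $\hat\Sigma_e:=X_e^\top X_e/n_e$ and
$$n:=\sum_en_e,\quad m:=\min_en_e,\quad q:=p-k,\quad \ell:=\log E,\quad \varepsilon:=\sqrt{\ell/m}.$$
Limits are along sequences with $\ell^3\ll\min(m,p)$. In particular, $E$ may be fixed or grow.

**Setting 2 (Identical domains).** Consider Setting 1 with $\sigma_e=1$ and $n_e=m$ for all $e$.

An empirical wcPCA solution is any
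$$\hat V\in\operatorname*{arg\,min}_{V\in\mathcal O_{p\times k}}\ \max_e\mathcal L(V;\hat\Sigma_e).$$
The loss $\mathcal L(V;S)$ equals $-\operatorname{Tr}(V^\top SV)$ for minPCA. For maxRCS we add $\operatorname{Tr}S$, and for maxRegret we add the sum of the $k$ largest eigenvalues of $S$. These are the plug-in estimators in the consistency proof of Fries et al. (2026).

The normalized losses are divided by $\operatorname{Tr}S$. We consider them only for equal noise levels and rescale them by the common value $\operatorname{Tr}\Sigma_e$. Normalization then multiplies the loss of domain $e$ by $c_e:=\operatorname{Tr}\Sigma_e/\operatorname{Tr}\hat\Sigma_e$. For unnormalized losses, put $c_e:=1$.

We measure performance by the risk
$$R(V):=\|(I-VV^\top)V_0\Lambda^{1/2}\|_F^2,$$
which lies between $\theta_kd(V,V_0)^2/2$ and $\theta_1d(V,V_0)^2/2$. For each loss and every $\Sigma$ in the convex hull of the $\Sigma_e$, we have $\mathcal L(V;\Sigma)-\mathcal L(V_0;\Sigma)=R(V)$. Hence $V_0$ solves all population problems, and $R$ is the excess worst-case loss for each of them.

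If $p\ll n_e$, PCA on domain $e$ alone has risk asymptotic to
$$s_e:=\frac{q\sigma_e^2}{n_e}\sum_{i=1}^k\Big(1+\frac{\sigma_e^2}{\theta_i}\Big).$$
This classical fact also follows from Lemmas 9 and 10. In Setting 2 we write $s$ for $s_e$; there, poolPCA has risk asymptotic to $s/E$ if $p\ll n$.

**Example 1.** Consider Setting 2 with $E=m$ and $p\asymp m^{3/4}$. By Theorem 4 below, the risks have the following orders.

| poolPCA | maxRegret | minPCA | maxRCS |
|---|---|---|---|
| $m^{-5/4}$ | $m^{-5/8}/\sqrt{\log m}$ | $m^{-1/2}/\sqrt{\log m}$ | $m^{-1/4}$ |

If instead $p\asymp m^{7/4}$, then minPCA and poolPCA have asymptotically equal risk, of order $m^{-1/4}$, whereas maxRCS recovers none of the signal (Theorem 6).

### 2.2 The implicit weights

Suppose we run PCA with domain weights $w\in\mathcal W$. Its risk is approximately $\sum_es_ew_e^2$, and its weighted training loss falls below that of $V_0$ by approximately the same amount. An adversary who maximizes the training loss is therefore penalized for choosing statistically inefficient weights. This suggests the following definition.

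**Definition 1 (Implicit weights).** Let $\xi_e:=\mathcal L(V_0;\hat\Sigma_e)$, which we call the *offset* of domain $e$. Define
$$\hat w:=\operatorname*{arg\,max}_{w\in\mathcal W}\Big\{\sum_ew_e\xi_e-\sum_es_ew_e^2\Big\},\qquad r:=\sum_es_e\hat w_e^2.$$

By the optimality conditions, there is a $t\in\mathbb R$ such that
$$2s_e\hat w_e=(\xi_e-t)_+\quad\text{for all }e.\tag{1}$$

**Theorem 2 (Risk of wcPCA).** *Consider Setting 1 and any of the six objectives. Suppose that $r\gg\varepsilon^2$ and that, for every fixed $u>0$,*
$$\sum_{e:\,s_e\hat w_e>u}s_e\hat w_e^2\ll r.\tag{2}$$
*Then the following statements hold.*

*i) Every empirical solution satisfies $R(\hat V)\sim r$.*

*ii) If $\max_es_e\hat w_e\ll1$, which implies (2), then $d(\hat V,V^{\hat w})^2\ll r$, where $V^{\hat w}$ solves PCA for $\sum_e\hat w_ec_e\hat\Sigma_e$.*

The theorem requires neither a tight convex relaxation nor consistency of any single $\hat\Sigma_e$. We verify its conditions in each case below.

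## 3 Risk of the wcPCA variants

### 3.1 Identical domains

In Setting 2 the offsets are i.i.d. and approximately Gaussian. The objectives differ only in the scale $\nu$ of their fluctuations.

| Objective | $\nu^2$ | Order of $\tau:=s/\nu$ | Range |
|---|---|---|---|
| minPCA, norm-minPCA, norm-maxRCS | $2\sum_i(1+\theta_i)^2/m$ | $p/\sqrt m$ | $p\ll n$ |
| maxRCS | $2q/m$ | $\sqrt{p/m}$ | $p\ll m\ell$ |
| maxRegret, norm-maxRegret | $2q\sum_i(1+1/\theta_i)^2/m^2$ | $\sqrt p$ | $p\ll m/\ell^2$ |

*Table 1: The scale of the offsets and the dimensions covered by Theorem 4.*

**Definition 3 (Effective number of domains).** For $Z\in\mathbb R^E$ and $\tau>0$, let $w(Z,\tau)$ be the Euclidean projection of $Z/(2\tau)$ onto $\mathcal W$. Put $N(Z,\tau):=\|w(Z,\tau)\|^{-2}\in[1,E]$.

**Theorem 4 (Effective sample size).** *Consider Setting 2 and an objective in Table 1, with $p$ in the stated range. On an enlarged probability space there is a standard Gaussian vector $Z\in\mathbb R^E$ such that*
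$$R(\hat V)\sim\frac{s}{N(Z,\tau)}.$$
*Moreover, the following statements hold.*

*i) **One domain.** If $\tau\sqrt\ell\to0$, then $R(\hat V)\sim s$.*

*ii) **Plateau.** If $\tau\sqrt\ell\to\infty$ and $\tau\ll E$, then $R(\hat V)\sim\nu/\sqrt{2\log(E/\tau)}$.*

*iii) **All domains.** $R(\hat V)\sim s/E$ if and only if $\tau\gg E$.*

Thus wcPCA is as accurate as PCA on $mN(Z,\tau)$ observations. Within the ranges of Table 1, full efficiency is equivalent to $p\gg E\sqrt m$ for the first row and to $p\gg E^2$ for the last row. It never occurs for maxRCS. The formula also describes the transitions themselves. For example, if $E=2$, the risk relative to pooling is asymptotic to $1+\min\{1,\chi_1^2/(2\tau^2)\}$.

Fries et al. (2026) compare wcPCA with two baselines. One is poolPCA. The other, sepPCA, returns the PCA solution of the domain whose own solution explains the least variance. In low dimension, minPCA is exactly this second baseline.

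**Corollary 5.** *Consider Setting 2 with $p\ll\sqrt{m/\ell}$. With probability tending to one, empirical minPCA and empirical sepPCA return the same subspace.*

### 3.2 Breakdown of maxRCS

For $m\le p\ll m\ell$, Theorem 4 gives maxRCS the risk $\sqrt{p/(m\ell)}$. Beyond this range, the estimator fails completely.

**Theorem 6 (Breakdown).** *Consider Setting 2 with $m\ell\ll p\ll n$. Every empirical maxRCS solution satisfies $\|V_0^\top\hat V\|_F\to0$ in probability.*

In the same regime, poolPCA, minPCA and norm-maxRCS are consistent. The failure comes from chance differences between the traces $\operatorname{Tr}\hat\Sigma_e$. To reduce the largest ones, maxRCS spends all $k$ components on noise in a small fraction of the domains.

### 3.3 Unequal sample sizes and noise levels

**Proposition 7 (Unequal domains).** *Consider Setting 1 with $E$ and the $\sigma_e$ fixed, $n_e/n\to\pi_e>0$, and $p\ll n$. Let $v_e:=\lim ns_e/p$. Both conclusions of Theorem 2 hold, and the weights have the following limits in probability.*

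*i) For maxRegret, $\hat w_e\to\frac12(1-t_0/v_e)_+$, where $t_0$ makes these numbers sum to one.*

*ii) For minPCA with equal noise levels and $p\gg\sqrt n$, $\hat w_e\to\pi_e$.*

*iii) If the noise levels are distinct, minPCA puts all weight on the least noisy domain, and maxRCS puts all weight on the noisiest.*

The risk $\sum_es_ew_e^2$ is minimized by weights proportional to $1/s_e$, and in ii) minPCA finds them. Regret orders its weights in the opposite way, favoring small and noisy domains. For instance, suppose that noise levels are equal, three domains have $m$ observations, and all others have at least $3m$. Then the three small domains each receive limiting weight $1/3$, and the others do not improve the leading term of the risk.

### 3.4 Consequences for choosing the objective

**Normalization matters even when total variances agree.** In Setting 2, normalization does not change the population problem. Nevertheless, it moves maxRCS to the first row of Table 1 and prevents the breakdown.

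**Regret suits balanced designs.** The function $N(Z,\tau)$ is nondecreasing in $\tau$, and regret has the largest $\tau$ in its range. Its population insensitivity to heterogeneous noise, however, does not extend to its sampling error.

**A discrepancy need not indicate heterogeneity.** By Theorem 6, maxRCS and poolPCA can be asymptotically orthogonal on i.i.d. data with arbitrary labels. The next section provides a calibrated diagnostic.

## 4 Extension: arbitrary covariances and a calibrated tolerance

For minPCA, a comparison with pooling is possible without the spiked model. Let $\hat V^{\rm pool}$ solve PCA for the pooled sample covariance, whose eigenvalues are $\hat\lambda_1\ge\dots\ge\hat\lambda_p$.

**Theorem 8 (Finite-sample comparison).** *Let all rows of $X_1,\dots,X_E$ be i.i.d. $\mathcal N(0,\Sigma)$, with arbitrary $\Sigma\ne0$, $k<p$, and sample sizes $n_e\ge m$. For $\alpha\in(0,1)$, put $\gamma:=2\sqrt{\log(E/\alpha)/m}$. With probability at least $1-\alpha$, both of the following hold.*

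*i) $\min_e\operatorname{Tr}\big((\hat V^{\rm pool})^\top\hat\Sigma_e\hat V^{\rm pool}\big)\ge(1-\gamma)\sum_{i\le k}\hat\lambda_i$.*

*ii) Every empirical minPCA solution satisfies $(\hat\lambda_k-\hat\lambda_{k+1})\,d(\hat V,\hat V^{\rm pool})^2\le2\gamma\sum_{i\le k}\hat\lambda_i$.*

Statement i) yields a level-$\alpha$ test of homogeneity. Statement ii) continues Theorem 4 into the proportional regime. In Setting 2, let $p/n\to y\in(0,\theta_k^2)$. Then $\hat\lambda_i\to(1+\theta_i)(1+y/\theta_i)$ for $i\le k$, and $\hat\lambda_{k+1}\to(1+\sqrt y)^2$ (Baik and Silverstein, 2006). The limiting gap is positive, so $d(\hat V,\hat V^{\rm pool})\to0$ in probability. Hence minPCA agrees with poolPCA up to the pooled spectral threshold, even if every single domain is below its own.

The theorem also suggests a remedy. Among all $V$ whose empirical worst-case explained variance is at least $1-\gamma$ times the optimum, maximize the pooled explained variance. Xu et al. (2026) consider a constrained formulation of this kind for regret; what we add is the choice of $\gamma$.

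For arbitrary sources, linearity in the covariance shows that this estimator is worst-case optimal over the empirical convex hull, up to the factor $1-\gamma$. For identical Gaussian sources, it solves poolPCA with probability at least $1-\alpha$. Indeed, the minPCA optimum is at most $\sum_{i\le k}\hat\lambda_i$, so i) makes $\hat V^{\rm pool}$ feasible.

## 5 Discussion

When domains share a principal subspace, the sampling error of wcPCA is decided by two competing effects. Chance differences between domains concentrate the adversary's weights, and overfitting spreads them out. The objectives differ in the size of the first effect. Agreement of their population solutions therefore does not justify treating the estimators as interchangeable.

Our exact formulas assume Gaussian data, isotropic noise, a fixed rank and a common signal. We have not determined the risk of maxRCS at $p\asymp m\log E$, nor that of regret for growing $E$ beyond $p\ll m/\log^2E$. A natural next step is to let the signal subspaces differ by about the sampling error, so that real and spurious heterogeneity compete.

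## Appendix A. Proofs

By rotation, assume $V_0=\binom{I_k}{0}$. Write $X_e=[Y_e,\sigma_eW_e]$, where $W_e\in\mathbb R^{n_e\times q}$ is standard Gaussian and independent of $Y_e$. Partition accordingly:
$$\hat\Sigma_e=\begin{pmatrix}A_e&G_e^\top\\G_e&C_e\end{pmatrix}.$$
For $G\in\mathbb R^{q\times k}$, put $|G|:=\|G\Lambda^{-1/2}\|_F$. With $\Delta(V;S):=\operatorname{Tr}(V^\top SV)-\operatorname{Tr}(V_0^\top SV_0)$, every loss has the form
$$\mathcal L(V;\hat\Sigma_e)=\xi_e-c_e\Delta(V;\hat\Sigma_e).\tag{3}$$
Adding a multiple of $I$ to $S$ does not change $\Delta$. All stochastic order symbols below are uniform in $e$.

### A.1 Additional results

We use three known results. First, if $\Gamma\in\mathbb R^{n'\times p'}$ is standard Gaussian, then with probability at least $1-2e^{-u}$,
$$\sup_{\|x\|=1}\big|\|\Gamma x\|-\sqrt{n'}\big|\le\sqrt{p'}+\sqrt{2u}\tag{4}$$
(Davidson and Szarek, 2001). Second, if $V_S$ solves rank-$k$ PCA for a symmetric matrix $S$, then for all $V\in\mathcal O_{p\times k}$,
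$$\Delta(V_S;S)-\Delta(V;S)\ge\tfrac12\big(\lambda_k(S)-\lambda_{k+1}(S)\big)\,d(V,V_S)^2\tag{5}$$
(Vu and Lei, 2013). Third, a $\chi^2_D$ variable can be coupled with a standard Gaussian $Z$ so that, for all $u>0$,
$$\Pr\big(|\chi_D^2-D-\sqrt{2D}\,Z|>C(\log D+u)\big)\le Ce^{-u}\tag{6}$$
(Komlós et al., 1976).

**Lemma 9 (Concentration).** *In Setting 1, the following statements hold.*

*i) $A_e=\Lambda+\sigma_e^2I+O_P(\varepsilon)$, $c_e=1+O_P(\varepsilon/\sqrt p)$, and $|G_e|^2=(1+o_P(1))s_e$.*

*ii) With probability tending to one, simultaneously for all $w\in[0,\infty)^E$ with $\sum_ew_e\le2$,*
$$\Big\|\sum_ew_e(\hat\Sigma_e-\Sigma_e)\Big\|\le C(\sqrt\rho+\rho+\varepsilon),\qquad\rho:=p\max_e\frac{w_e}{n_e}.$$

*Proof.* i) Apply (4) with $u=\ell+u_0$, for a large constant $u_0$, and take a union bound. This gives the claim for $A_e$. Viewing $W_e$ as one column gives $\operatorname{Tr}C_e=q\sigma_e^2+O_P(\varepsilon\sqrt q)$, and hence the claim for $c_e$. Conditioning on $Y_e$ shows that
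$$G_e=\sigma_en_e^{-1/2}\,\Gamma_eA_e^{1/2},\tag{7}$$
where $\Gamma_e\in\mathbb R^{q\times k}$ is standard Gaussian. By (4), $\Gamma_e^\top\Gamma_e/q=I+O_P(\sqrt{\ell/q})$, which gives the last claim.

ii) Let $\tilde X_e:=X_e\Sigma_e^{-1/2}$. For $J\subseteq[E]$, let $\tilde X_J$ be the stacked matrix, with $n_J$ rows. Apply (4) with $u=p+2|J|\ell$. There are at most $E^j$ sets of size $j$, and $|J|\ell\le\varepsilon^2n_J$. Hence, with probability at least $1-2e^{-p}$, for all $J$,
$$\|\tilde X_J^\top\tilde X_J-n_JI\|\le C(\sqrt{n_Jp}+p+\varepsilon n_J).$$
Given $\omega_e\ge0$, integrate this bound over the level sets $J(x)=\{e:\omega_e>x\}$ for $0\le x\le\omega_{\max}$. Since $\int n_{J(x)}\,dx=\sum_en_e\omega_e=:b$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_e\omega_e(\tilde X_e^\top\tilde X_e-n_eI)\Big\|\le C\big(\sqrt{bp\,\omega_{\max}}+p\,\omega_{\max}+\varepsilon b\big).$$
Split the coordinates into $k$ singletons and the remaining $q$. On each group, $\Sigma_e^{1/2}$ is a bounded positive scalar. Each of the $(k+1)^2$ blocks of $\sum_ew_e(\hat\Sigma_e-\Sigma_e)$ is therefore a block of a sum as above, with $\omega_e\le Cw_e/n_e$. ∎

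**Lemma 10 (Perturbation).** *Let $S$ be symmetric with lower left block $G$. Suppose $\|S-V_0\Lambda V_0^\top-\sigma^2I\|\le\eta$ for some $\sigma$ and sufficiently small $\eta$. Then $\lambda_k(S)-\lambda_{k+1}(S)\ge\theta_k/2$, both $\Delta(V_S;S)$ and $R(V_S)$ equal $(1+O(\eta))|G|^2$, and*
$$\Big\|V_SV_S^\top-V_0V_0^\top-\begin{pmatrix}0&\Lambda^{-1}G^\top\\G\Lambda^{-1}&0\end{pmatrix}\Big\|_F=O(\eta^2).\tag{8}$$

*Proof.* This is standard, and we include the short argument. Assume $\sigma=0$ and call the diagonal blocks $S_{11}$ and $S_{22}$. Weyl's inequality gives the gap. By the Davis–Kahan theorem, the leading eigenspace is spanned by $\binom IH$ with $\|H\|=O(\eta)$. Its invariance means
$$G+S_{22}H=HB,\qquad B:=S_{11}+G^\top H=\Lambda+O(\eta).$$
Thus $\|H-G\Lambda^{-1}\|_F=O(\eta\|G\|_F)$. The leading eigenvalues sum to $\operatorname{Tr}B$, so $\Delta(V_S;S)=\operatorname{Tr}(G^\top H)$. With $M:=(I+H^\top H)^{-1}$, we have $V_SV_S^\top=\binom IHM\binom IH^\top$ and $R(V_S)=\operatorname{Tr}(\Lambda(I-M))$. Expanding $M$ proves the claims. ∎

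The next lemma handles the dependence between the weights and the data.

**Lemma 11 (Decoupling).** *Let $w\in\mathcal W$ be a function of the offsets, with $r_w:=\sum_es_ew_e^2\gg\varepsilon^2$. Put $\bar G:=\sum_ew_ec_eG_e$. Then $|\bar G|^2\sim r_w$, and*
$$G_e^\top\bar G=w_ec_eG_e^\top G_e+o_P(r_w),\qquad\bar G^\top(C_e-\sigma_e^2I)\bar G\succeq-o_P(r_w)I.\tag{9}$$

*Proof.* Replace any $W_f$ by $W_fO$, with $O$ orthogonal. This preserves the law of the data, the offsets and all $c_e$, and it maps $G_f$ to $O^\top G_f$. Taking independent random signs $O=\pm I$ shows that $|\bar G|^2/\sum_fw_f^2c_f^2|G_f|^2$ has mean one. Hence $|\bar G|=O_P(\sqrt{r_w})$. Since $s_ew_e^2\le r_w$, the same bound holds for $\bar G_{-e}:=\bar G-w_ec_eG_e$, uniformly in $e$.

Fix $e$, and rotate all $W_f$ with $f\ne e$ by one independent Haar matrix $O$. This shows that $(X_e,\bar G_{-e})$ has the law of $(X_e,O^\top\bar G_{-e})$. Choose $U_0\in\mathcal O_{q\times k}$ whose span contains the columns of $\bar G_{-e}$. Then $U:=O^\top U_0$ is independent of the data. When bounding the probability of an event determined by $(X_e,\bar G_{-e})$, we may therefore assume that the columns of $\bar G_{-e}$ lie in the span of a frame $U$ independent of $X_e$.

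The matrix $U^\top\Gamma_e$ is then a $k\times k$ standard Gaussian matrix. Next, let $\Pi$ project onto the columns of $Y_e$. Given $(Y_e,U)$, the matrix $(I-\Pi)W_e$ is independent of $G_e$, and
$$C_e\succeq\sigma_e^2W_e^\top(I-\Pi)W_e/n_e.$$
Apply (4) to $U^\top\Gamma_e$, and to the restriction of $(I-\Pi)W_e$ to the span of $U$ and $G_e$, which has dimension at most $2k$. Put $\delta_u:=C\sqrt{(1+u)/m}$. With probability at least $1-4e^{-u}$,
$$\|G_e^\top\bar G_{-e}\|\le\delta_u\|A_e\|^{1/2}\|\bar G_{-e}\|,\qquad x^\top C_ex\ge(\sigma_e^2-\delta_u)\|x\|^2$$
for all $x$ in the joint column span of $G_e$ and $\bar G_{-e}$. This span contains the columns of $\bar G$.

Taking $u=\ell+u_0$ and a union bound proves (9), because $\varepsilon\sqrt{r_w}\ll r_w$. Finally,
$$|\bar G|^2=\sum_ew_ec_e\operatorname{Tr}(G_e^\top\bar G\Lambda^{-1})\sim r_w$$
by (9) and Lemma 9 i). ∎

**Lemma 12 (Gaussian weights).** *Let $Z\in\mathbb R^E$ be standard Gaussian, with ordered entries $Z_{(1)}\ge\dots\ge Z_{(E)}$. Put $w:=w(Z,\tau)$ and $N:=N(Z,\tau)$.*

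*i) There is a $K=O_P(1)$ such that $\sum_{i\le j}(Z_{(i)}-Z_{(j)})\ge(j-1)/(K\sqrt\ell)$ for all $j$. Moreover, $N\le1+2K\tau\sqrt\ell$.*

*ii) If $\tau\sqrt\ell\to\infty$ and $\tau\ll E$, then $N\sim\tau\sqrt{2\log(E/\tau)}$ and $\sum_ew_e^3=O_P(N^{-2})$.*

*iii) $N\sim E$ if and only if $\tau\gg E$.*

*Proof.* We have $w_e=(Z_e-z)_+/(2\tau)$, where $z$ solves $\sum_e(Z_e-z)_+=2\tau$.

i) Let $h(x):=-\log\Pr(Z_1>x)$. The $h(Z_e)$ are i.i.d. standard exponential. By Rényi's representation of their spacings, the sums $\sum_{i\le j}\{h(Z_{(i)})-h(Z_{(j)})\}$ are jointly distributed as the partial sums of $j-1$ i.i.d. standard exponentials. By the strong law, the infimum over $j\ge2$ of these partial sums divided by $j-1$ is almost surely positive. Since $h'(x)\le1+x_+$ and $(Z_{(1)})_+=O_P(\sqrt\ell)$, the first claim follows. If $w$ has $j$ nonzero entries, then $N\le j$ and $\sum_{i\le j}(Z_{(i)}-Z_{(j)})\le2\tau$. This gives the second claim.

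ii) Let $\psi_a(x):=\mathbb E(Z_1-x)_+^a$. As $x\to\infty$, we have $\psi_a(x)\sim a!\,\phi(x)/x^{a+1}$, where $\phi$ is the Gaussian density. Fix $\delta\in(0,1)$ and define $x_\pm$ by $E\psi_1(x_\pm)=2\tau(1\pm\delta)$. Then $x_\pm\sim x_0:=\sqrt{2\log(E/\tau)}\to\infty$. Also $\tau x_0\to\infty$, since $E\to\infty$ and either $x_0\ge\sqrt\ell$ or $\tau\ge\sqrt E$.

For $a=1,2,3$, the variance of $\sum_e(Z_e-x_\pm)_+^a$ divided by its squared mean is at most
$$\frac{\psi_{2a}(x_\pm)}{E\psi_a(x_\pm)^2}=O\Big(\frac1{\tau x_0}\Big).$$
These sums are therefore asymptotic to $2\tau(1\pm\delta)\,a!\,x_0^{1-a}$. The case $a=1$ gives $x_+\le z\le x_-$ with probability tending to one. By monotonicity, and since $\delta$ is arbitrary, $\sum_e(Z_e-z)_+^a\sim2\tau\,a!\,x_0^{1-a}$. Take $a=2$ and $a=3$.

iii) Projections are contractions, so
$$E/N-1=\frac1E\sum_e(Ew_e-1)^2\le\frac{E\|Z\|^2}{4\tau^2}.$$
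This proves sufficiency. Conversely, if $N\sim E$, the identity and exchangeability give $Ew_1\to1$ and $Ew_2\to1$ in probability. With probability tending to one, we then have $Z_1-Z_2=2\tau(w_1-w_2)=o_P(\tau/E)$. This is impossible along any subsequence on which $\tau/E$ is bounded. ∎

**Lemma 13 (Gaussian offsets).** *Consider Setting 2, assuming $p\ll m/\ell^2$ for the two regret objectives. There are a number $\mu$ and, on an enlarged space, i.i.d. standard Gaussian variables $Z_e$ such that*
$$\xi_e=\mu+\nu(Z_e+\zeta_e),\qquad\|\zeta\|_\infty\ll\ell^{-1/2}.$$

*Proof.* By (6), $kE$ independent standardized $\chi_D^2$ variables can be coupled with independent Gaussians, with maximal error $O_P((\log D+\ell)/\sqrt D)$. This is $o_P(\ell^{-1/2})$ whenever $\ell^3\ll D$.

*Case 1: minPCA and maxRCS.* For minPCA, $\xi_e=-\operatorname{Tr}A_e$ is a linear combination of independent $\chi_m^2$ variables with coefficients $-(1+\theta_i)/m$. For maxRCS, $m\xi_e=m\operatorname{Tr}C_e$ is $\chi^2_{mq}$. The coupling applies directly.

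*Case 2: norm-minPCA and norm-maxRCS.* Up to a constant, $\xi_e=-c_e\operatorname{Tr}A_e$. By Lemma 9 i), this differs from the minPCA offset by $O_P(\nu\sqrt{\ell/p})$, which is $o_P(\nu/\sqrt\ell)$.

*Case 3: regret.* We concentrate the perturbation remainder, following an idea of Koltchinskii and Lounici (2016). Write $\xi_e=|G_e|^2+g(\hat\Sigma_e)$, where $g(S):=\Delta(V_S;S)-|G|^2$. By Lemma 9 ii), with probability tending to one all $\hat\Sigma_e$ lie in the convex set $\{S:\|S-\Sigma_1\|\le\eta\}$, where $\eta=C\sqrt{p/m}$. On this set, the gradient of $g$ is the matrix in (8). Hence $g$ is $O(\eta^2)$-Lipschitz in Frobenius norm.

On the preimage of this set, $\|X_e\|\le C\sqrt m$, so the map $\tilde X_e\mapsto\hat\Sigma_e$ is $O(m^{-1/2})$-Lipschitz. Extend the composition to $\mathbb R^{m\times p}$ with the same Lipschitz constant. Gaussian concentration and a union bound show that $g(\hat\Sigma_e)$ equals a common constant plus $O_P(\varepsilon p/m)$.

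By (7), with $\Gamma_{e,i}$ the columns of $\Gamma_e$,
$$|G_e|^2=\frac1m\sum_i(1+1/\theta_i)\|\Gamma_{e,i}\|^2+O_P(\varepsilon p/m).$$
The $\|\Gamma_{e,i}\|^2$ are independent $\chi^2_q$ variables, to which the coupling applies. Normalization adds at most another $O_P(\varepsilon p/m)$. Finally, $\varepsilon p/m\asymp\nu\sqrt{p\ell/m}\ll\nu/\sqrt\ell$. ∎

### A.2 Proof of Theorem 2

Condition (2) gives $r\le u+o_P(r)$ for each $u>0$, so $r\ll1$. Let $L^*$ denote the optimal empirical worst-case loss, and let $t$ be as in (1).

**Step 1: Upper bound on $L^*$.** Apply Lemma 11 with $w=\hat w$. Fix $\delta\in(0,1)$ and put
$$H:=(1+\delta)\bar G\Lambda^{-1},\qquad M:=(I+H^\top H)^{-1},\qquad V':=\binom IHM^{1/2}\in\mathcal O_{p\times k}.$$
Then $M=I-H^\top H+O_P(r^2)$, and
$$\Delta(V';\hat\Sigma_e)=\operatorname{Tr}\big((M-I)(A_e-\sigma_e^2I)\big)+2\operatorname{Tr}(MG_e^\top H)+\operatorname{Tr}\big(MH^\top(C_e-\sigma_e^2I)H\big).$$
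By Lemmas 9 i) and 11:

- the first term is $-(1+\delta)^2r+o_P(r)$;
- the second is $2(1+\delta+o_P(1))s_e\hat w_e+o_P(r)$;
- the third is at least $-o_P(r)$.

Using (3), $c_e=1+o_P(1)$ and (1), we obtain with probability tending to one, for all $e$,
$$\mathcal L(V';\hat\Sigma_e)\le\xi_e-2s_e\hat w_e+(1+4\delta)r\le t+(1+4\delta)r.$$
As $\delta$ is arbitrary,
$$L^*\le t+r+o_P(r).\tag{10}$$

**Step 2: Trimming the weights.** Choose a deterministic sequence $u_n\to0$ so slowly that $r\ll u_n$ and (2) holds with $u=u_n$. Set all weights with $s_e\hat w_e>u_n$ to zero. Their total mass is at most $r/u_n\ll1$. Renormalize, and call the result $\tilde w$. By (2) and (1),
$$\sum_es_e\tilde w_e^2\sim r,\qquad\sum_e\tilde w_e\xi_e=t+2\sum_es_e\tilde w_e\hat w_e=t+2r+o_P(r).$$
Let $S:=\sum_e\tilde w_ec_e\hat\Sigma_e$. Since $s_e\asymp p/n_e$, Lemma 9 ii) applies with $\rho=O_P(u_n)$. Thus $S$ satisfies the assumption of Lemma 10 with $\eta=o_P(1)$. Applying Lemma 11 to $\tilde w$ now gives
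$$\Delta(V_S;S)\sim r,\qquad R(V_S)\sim r.$$

**Step 3: Locating the solution.** A maximum is at least a weighted average. Hence, by (3) and (5),
$$L^*\ge\sum_e\tilde w_e\xi_e-\Delta(\hat V;S)\ge t+r-o_P(r)+\frac{\theta_k}4\,d(\hat V,V_S)^2.$$
Comparison with (10) gives $d(\hat V,V_S)^2\ll r$. The function $\sqrt R$ is $\sqrt{\theta_1}$-Lipschitz with respect to $d$, which proves i). Under the assumption of ii), we can choose $u_n$ so that $\tilde w=\hat w$ with probability tending to one. This proves ii). ∎

### A.3 Proof of Theorem 4

Take $Z$ and $\zeta$ from Lemma 13. Then $\hat w=w(Z+\zeta,\tau)$. Write $w:=w(Z,\tau)$ and $N:=N(Z,\tau)$. It suffices to argue along subsequences.

**Step 1: $\|\hat w-w\|\ll\|w\|$.** Adding the first-order optimality conditions for $w$ and $\hat w$ gives
$$2\tau\|\hat w-w\|^2\le\langle\zeta,\hat w-w\rangle\le2\|\zeta\|_\infty.$$
If $\tau\sqrt\ell$ is bounded away from zero, Lemma 12 i) gives $N/\tau=O_P(\sqrt\ell)$, so $N\|\hat w-w\|^2\ll1$. If $\tau\sqrt\ell\to0$, the same lemma with $j=2$ gives $Z_{(1)}-Z_{(2)}>2\tau+2\|\zeta\|_\infty$ with probability tending to one. In that event, $w$ and $\hat w$ are the same vertex of $\mathcal W$. In both cases, $r\sim s/N$.

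**Step 2: $r\gg\varepsilon^2$.** By Lemma 12 i),
$$\varepsilon^2N/s=O_P\big(\ell/p+\ell^{3/2}/(m\nu)\big).$$
This tends to zero, because $m\nu$ is at least of order $\sqrt{\min(m,p)}$ in each row of Table 1.

**Step 3: Condition (2).** If $p\ll m$, then $\max_es\hat w_e\le s\to0$. This covers regret.

For the first row of Table 1, some weight is at most $1/E$, so (1) gives $t\ge\min_e\xi_e-2s/E$. Hence
$$2\max_es\hat w_e\le\max_e\xi_e-\min_e\xi_e+2s/E=O_P(\varepsilon+p/n)\ll1.$$

It remains to treat maxRCS with $p/m$ bounded away from zero. Then $\ell\to\infty$, and $\tau$ is bounded away from zero with $\tau\ll\sqrt\ell$. Lemma 12 ii) applies and gives $s/N\sim\sqrt{p/(m\ell)}\to0$. If $s\hat w_e>u$, then either $sw_e>u/2$ or $\hat w_e\le2|\hat w_e-w_e|$. Consequently,
$$\sum_{e:\,s\hat w_e>u}\hat w_e^2\le\frac{4s}u\sum_ew_e^3+4\|\hat w-w\|^2=O_P(s/N^2)+o_P(1/N)\ll1/N,$$
which is (2).

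Theorem 2 now gives $R(\hat V)\sim s/N$. Statements i)–iii) follow from the corresponding parts of Lemma 12. ∎

### A.4 Proof of Corollary 5

Let $V^f$ solve PCA for $\hat\Sigma_f$. By Lemmas 9 and 10, both $\|\hat\Sigma_e-\Sigma_e\|$ and $d(V^f,V_0)$ are $O_P(\sqrt{p/m})$. Thus, uniformly in $e$ and $f$,
$$|\Delta(V^f;\hat\Sigma_e)|\le R(V^f)+\sqrt{2k}\,d(V^f,V_0)\,\|\hat\Sigma_e-\Sigma_e\|=O_P(p/m).$$
Let $e_0$ have the largest offset. By Lemmas 12 i) and 13, the gap between the two largest offsets is $\gg p/m$. With probability tending to one, sepPCA therefore selects $V^{e_0}$, and $e_0$ is also the worst domain at $V^{e_0}$. This subspace uniquely minimizes the loss of domain $e_0$, so it uniquely minimizes the maximum loss. ∎

### A.5 Proof of Theorem 6

Fix $\delta\in(0,1/4)$, and put $\beta:=(1-2\sqrt\delta)^2$ and $T_e:=\operatorname{Tr}\hat\Sigma_e$. Define $t'$ and $J$ by
$$\sum_e(T_e-t')_+=\beta kp/m,\qquad J:=\{e:T_e>t'\}.$$
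All bounds below hold with probability tending to one.

**Step 1: $J$ is small.** Up to a constant, $T_e$ differs from the maxRCS offset by $O_P(\varepsilon)=o_P(\nu/\sqrt\ell)$. Let $j:=\lceil\delta p/m\rceil$. Then $j\to\infty$, and $j\le E$ eventually. Lemmas 12 i) and 13, together with $\nu/\sqrt\ell\to\infty$, give
$$\sum_{i\le j}(T_{(i)}-T_{(j)})\gg j.$$
Hence $t'>T_{(j)}$, so the stacked matrix $X_J=[Y_J,W_J]$ has at most $\delta p$ rows.

For every index set $J'$ with at most $\delta p$ rows, apply (4) to $\tilde X_{J'}^\top$ and to the first $k$ columns of $\tilde X_{J'}$, with $u=\sqrt p+2|J'|\ell=o(p)$. A union bound and $\Sigma_1\succeq I$ give
$$X_JX_J^\top\succeq\beta pI,\qquad\|W_J\|\le(1+2\sqrt\delta)\sqrt p,\qquad\|Y_J\|\le C\sqrt{\delta p}.$$

**Step 2: The optimal loss is at most $t'$.** For $e\in J$, put $b_e:=m(T_e-t')/(\beta kp)$, so that $\sum_{e\in J}b_e=1$. Stack the $m\times k$ blocks $\sqrt{b_e}\binom{I_k}0$ into a matrix $B$, which has orthonormal columns. Let
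$$F:=X_J^\top(X_JX_J^\top)^{-1}B,\qquad V':=F(F^\top F)^{-1/2}\in\mathcal O_{p\times k}.$$
Then $X_JF=B$ and $F^\top F\preceq I/(\beta p)$. For $e\in J$, it follows that
$$\|X_eV'\|_F^2=b_e\operatorname{Tr}\big((F^\top F)^{-1}\big)\ge m(T_e-t').$$
The loss $T_e-\|X_eV'\|_F^2/m$ is thus at most $t'$ on $J$. Outside $J$, it is at most $T_e\le t'$.

**Step 3: Every solution lies almost in the noise space.** By Step 2, $\hat V$ has loss at most $t'$ in each domain. Summing over $J$ gives $\|X_J\hat V\|_F^2\ge\beta kp$. Write $\hat V=\binom{V_1}{V_2}$, where $V_1=V_0^\top\hat V$. By Step 1,
$$\sqrt{\beta kp}\le\|Y_JV_1\|_F+\|W_JV_2\|_F\le C\sqrt{\delta kp}+(1+2\sqrt\delta)\sqrt p\,\|V_2\|_F.$$
Hence $\|V_1\|_F^2=k-\|V_2\|_F^2\le C\sqrt\delta$. As $\delta$ is arbitrary, the claim follows. ∎

### A.6 Proof of Proposition 7

Here $r\asymp p/n\gg\varepsilon^2$ and $\max_es_e\to0$, so Theorem 2 applies. Multiply the objective in Definition 1 by $n/p$. Its maximizer is continuous in the coefficients, because the limiting problem is strictly concave.

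For regret, Lemmas 9 and 10 give $\xi_e\sim s_e$. The limiting objective is $\sum_ev_e(w_e-w_e^2)$, whose maximizer is given in i).

In ii), the offsets equal a common constant plus $O_P(n^{-1/2})=o_P(p/n)$. The limiting weights therefore minimize $\sum_ev_ew_e^2$, where $v_e\propto1/\pi_e$.

In iii), the offsets are $-\operatorname{Tr}\Lambda-k\sigma_e^2+o_P(1)$ for minPCA and $q\sigma_e^2(1+o_P(1))$ for maxRCS. The gap between the two largest is bounded away from zero in probability, while $s_e\to0$. By (1), only the largest offset receives weight. ∎

### A.7 Proof of Theorem 8

Let $X$ be the pooled data matrix. Choose the columns $\hat v_i$ of $\hat V^{\rm pool}$ as eigenvectors that are functions of $X^\top X$. The law of $X$ is invariant under left multiplication by orthogonal matrices. Given $X^\top X$, each $X\hat v_i$ is therefore uniform on the sphere of radius $(n\hat\lambda_i)^{1/2}$.

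Fix $e$. It follows that $\hat v_i^\top\hat\Sigma_e\hat v_i=\hat\lambda_iB_i$, where $n_eB_i/n$ has conditional law $\operatorname{Beta}(n_e/2,(n-n_e)/2)$; terms with $\hat\lambda_i=0$ can be omitted. Multiplying $B_i$ by an independent $\chi_n^2/n$ variable gives the law of $\chi^2_{n_e}/n_e$.

Let $\bar B:=\sum_{i\le k}\hat\lambda_iB_i\big/\sum_{i\le k}\hat\lambda_i$. Apply Jensen's inequality first to this convex combination and then to the independent factor. For $x>0$, this gives
$$\mathbb Ee^{-x\bar B}\le\mathbb Ee^{-x\chi^2_{n_e}/n_e}=(1+2x/n_e)^{-n_e/2}\le e^{-x+x^2/n_e}.$$
Markov's inequality with $x=n_e\gamma/2$ yields $\Pr(\bar B<1-\gamma)\le e^{-n_e\gamma^2/4}\le\alpha/E$. A union bound proves i).

On this event, every minPCA solution explains at least $(1-\gamma)\sum_{i\le k}\hat\lambda_i$ in each domain, and hence in the pooled sample. Applying (5) to the pooled sample covariance proves ii). ∎
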